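# ON THE SIZE OF THE PENALTY WHICH MAKES AN ANTITONE VARIATIONAL INEQUALITY TRACTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an operator on the unit cube of $\mathbf R^n$ be $L$-Lipschitz in the Euclidean norm. It becomes strongly antitone when the gradient of the concave penalty $\mu\,x^T(e-x)$, with $\mu\ge L$, is added to it. We determine, up to a factor of order $\log\log n$, how large $\mu$ must be for a deterministic method to solve the resulting Variational Inequality with polynomially many evaluations. If $\mu\ge L(\log_2 n+2)$, then $O(\log n)$ evaluations give an exact solution. If $\mu/L$ is below a small multiple of $\log n/\log\log n$, then no polynomial number of evaluations reaches the accuracy $\mu/32$, even for $C^\infty$ operators. The same bounds hold for Vector Variational Inequalities.

*Key words.* Variational Inequalities, antitone operators, concave penalization, oracle complexity, Lipschitz extension, generalized systems.

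## 1. Introduction

A binary minimization problem can be turned into a concave problem on the unit cube by adding a large multiple $\mu$ of $\varphi(x)=x^T(e-x)$ to the objective [8, 17]. Methods of concave minimization, beginning with Tuy's [19], can then be applied. The size of the multiple has been studied, for instance, in [11].

Antoni and Giannessi [2] carried this penalization over to vector generalized systems, and in particular to Variational Inequalities. In their Sect. 5 they suggest that it may replace an unstructured operator by a strictly antitone one, which could be easier to handle. They also ask how small the penalty coefficients can be taken. We examine the suggestion quantitatively, taking as the antitone operator $G+\mu\nabla\varphi$, where $G$ is $L$-Lipschitz on the cube and $\mu\ge L$.

For general Lipschitz operators exponentially many evaluations are needed. This follows from the lower bounds for Brouwer fixed points of Hirsch, Papadimitriou and Vavasis [10], later extended to randomized methods and to the Euclidean norm [5, 18]. Those results do not cover our question: if $F$ maps the cube into itself, then $y-F(y)$ is never strictly antitone, as a comparison of $y=0$ and $y=e$ shows. Recent hardness results concern other classes, such as min–max problems [7] and affine operators [1]. Binary solutions of our problem resemble the approximate pure equilibria of Lipschitz games [4, 9]. There, however, the Lipschitz condition is imposed on each payoff separately, which is a much weaker requirement than ours.

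We show that, for deterministic methods which know $G$ only through evaluations, the critical size of $\mu/L$ is $\log n$, up to a factor of order $\log\log n$. If $\mu\ge L(\log n+2)$, a short procedure finds a binary solution with $O(\log n)$ evaluations (Sect. 2). The main result (Sect. 5) is that, for an absolute constant $c>0$, the accuracy $\mu/32$ requires at least
$$2^{\lfloor n^{cL/\mu}\rfloor}-1$$
evaluations, whenever the exponent exceeds an absolute constant. This number is superpolynomial until $\mu/L$ reaches the order $\log n/\log\log n$.

The proof builds a resisting oracle in the sense of Nemirovski and Yudin [16]. Sect. 3 contains the tools and Sect. 4 the central construction. We use Kirszbraun's theorem [13]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. We also use the Chernoff bounds [15, Ch. 4]: if $Y$ is a sum of independent $0$–$1$ random variables and has mean $m$, then
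$$\Pr(Y\le m/2)\le \exp(-m/8),\qquad \Pr(Y\ge u)\le 2^{-u}\quad\text{for } u\ge 6m. \tag{1.1}$$

Throughout, $\mathbf B:=\{0,1\}$, $X:=[0,1]^n$, and $e$ is a vector of ones. The norm $\|\cdot\|$ is Euclidean, and logarithms are to base 2. We write $\mathbf 1_A$ for the incidence vector of a set $A$, and $\triangle$ for symmetric difference.

## 2. Antitone variational inequalities

Let $G:X\to\mathbf R^n$ be $L$-Lipschitz, let $\mu\ge L>0$, and put
$$G_\mu(y):=G(y)+\mu\nabla\varphi(y)=G(y)+\mu(e-2y).$$
This operator is strongly antitone:
$$\langle G_\mu(x)-G_\mu(y),x-y\rangle\le-(2\mu-L)\|x-y\|^2 .$$
A point $y\in X$ is an *$\varepsilon$-solution* of the problem $\mathcal V(\mu)$ if
$$\langle G_\mu(y),x-y\rangle\ge-\varepsilon,\qquad\forall x\in X, \tag{2.1}$$
and a *solution* if this holds with $\varepsilon=0$. A solution exists by Brouwer's theorem. A vertex $y\in\mathbf B^n$ is a solution if and only if
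$$(2y_i-1)\,G_i(y)\le\mu,\qquad i=1,\dots,n. \tag{2.2}$$

**Remark 1.** For one criterion and no side constraints, the penalized problem (4.16) of [2] asks that $\langle G(y),x-y\rangle+\mu(\varphi(x)-\varphi(y))\ge0$ for all $x\in X$. By concavity of $\varphi$, its solutions solve $\mathcal V(\mu)$, which is its first order condition. The converse fails. Indeed, the discrete Variational Inequality on $\mathbf B^n$ is (2.2) with $0$ in place of $\mu$. So $\mu$ is also the error which $\mathcal V(\mu)$ tolerates in each coordinate, and one wishes it to be small.

A *method* knows $n$, $L$ and $\mu$. It evaluates $G$ at points of $X$, each chosen deterministically from the previous answers, and then returns a point of $X$. Its other computations are unrestricted. Let $\mathcal N(n,\mu/L)$ be the least number of evaluations with which some method returns a $\mu/32$-solution for every $L$-Lipschitz $G$. By scaling, only the ratio $\mu/L$ matters.

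The upper bound comes from correcting smaller and smaller sets of coordinates, an idea familiar from the algorithm of Kim and Roche [12].

**Theorem 1.** *Let $k$ be a positive integer and $\mu\ge kLn^{1/(2k)}$. Then $\mathcal V(\mu)$ has a solution in $\mathbf B^n$, and one can be found with $k$ evaluations. In particular, if $n\ge2$ and $\mu\ge L(\log n+2)$, then $\lceil\frac12\log n\rceil$ evaluations suffice.*

*Proof.* Put $\Delta:=Ln^{1/(2k)}$ and $x^0:=0$. Given $x^j\in\mathbf B^n$, let
$$S_j:=\{i:(2x^j_i-1)G_i(x^j)>j\Delta\},$$
and obtain $x^{j+1}$ by flipping the coordinates in $S_j$. Then $(2x_i^{j+1}-1)G_i(x^j)\le j\Delta$ for every $i$. Hence $|G_i(x^{j+1})-G_i(x^j)|>\Delta$ for $i\in S_{j+1}$. If $S_{j+1}\neq\emptyset$, it follows that
$$\Delta^2|S_{j+1}|<L^2\|x^{j+1}-x^j\|^2=L^2|S_j|.$$
Thus $S_k\ne\emptyset$ would give $|S_k|<n(L/\Delta)^{2k}=1$, which is impossible. So $x^k$ satisfies (2.2), and it is computed from $G(x^0),\dots,G(x^{k-1})$. For the last claim take $k=\lceil\frac12\log n\rceil$, so that $\Delta\le2L$. $\square$

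**Remark 2.** For extremum problems $\mu\ge L$ is already enough. Let $G=\nabla f$, so that $\psi:=f+\mu\varphi$ is concave with a $3\mu$-Lipschitz gradient. From any $y^0\in X$, let $y^{j+1}$ minimize $\langle G_\mu(y^j),\cdot\rangle$ over $X$. Then $\psi(y^1)\le\min_X\psi+3\mu n/2$, and $\psi$ drops by more than $\mu/32$ at each step from a point which is not a $\mu/32$-solution. So $48n+2$ evaluations suffice. The lower bound below is therefore due to operators which are not gradients.

## 3. On-line interpolation

From now on $\lambda\ge2000$ is an integer and $Q:=2^\lambda-1$. We consider sequences of $Q$ points, and call their indices *dates*. A rule which attaches an object to each date of every such sequence is *on-line* if the object of date $s$ depends only on the first $s$ points.

The first lemma associates with each point a few dates, all of them at or after the first visit to a neighbourhood of the point. Its use of the binary expansion of dates recalls the logarithmic method of Bentley and Saxe [6].

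**Lemma 1.** *Let $x_1,\dots,x_Q$ lie in a metric space with distance $d$, and let $\rho>0$. Let $r(s)$ be the first date $r$ with $d(x_r,x_s)\le2\rho$. There are on-line vectors $\gamma_s\in[0,1]^Q$ such that:*

(i) *at most $\lambda$ components of $\gamma_s$ are positive, and at least one equals $1$;*

(ii) *$\gamma_{s,t}>0$ implies $r(s)\le t\le s$;*

(iii) *$|\gamma_{s,t}-\gamma_{s',t}|\le2\lambda\, d(x_s,x_{s'})/\rho$ for all $s,s',t$.*

*Proof.* For $u\ge0$, let $f_s(u)\le s$ be the first date $t$ with $d(x_t,x_s)\le u$. For $u\in[0,\rho]$, consider the nonempty interval of integers
$$I_s(u):=\{t: f_s(\rho+u)\le t\le f_s(\rho-u)\},$$
which grows with $u$.

Call the exponent of 2 in $t$ the *rank* of $t$. Between two integers of equal rank lies one of higher rank, so $I_s(u)$ has a unique element $t_s(u)$ of highest rank. As $u$ grows, $t_s(u)$ can change only to a date of higher rank. Hence the sets $J_{s,t}:=\{u\in[0,\rho]:t_s(u)=t\}$ are intervals, and at most $\lambda$ of them are nonempty. Their lengths $|J_{s,t}|$ add up to $\rho$. Put
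$$\gamma_{s,t}:=\min\{1,\lambda|J_{s,t}|/\rho\}.$$
This rule is on-line and satisfies (i) and (ii).

Let $d:=d(x_s,x_{s'})$. By the triangle inequality, $I_s(u-d)\subseteq I_{s'}(u)\subseteq I_s(u+d)$ whenever $u\pm d\in[0,\rho]$. So $u\in J_{s',t}$ if both $u-d$ and $u+d$ belong to $J_{s,t}$. Hence $|J_{s',t}|\ge|J_{s,t}|-2d$, and (iii) follows by symmetry. $\square$

The second lemma forms stable local averages. Its quadratic part is of the kind used in proofs of Kirszbraun's theorem [3, 14], and the exponent $1+1/\lambda$ is a device from [16].

**Lemma 2.** *Let $\xi_j$, $j\in J$, be finitely many vectors of a Euclidean space. Let $b>0$ and $\tau\in\{0,b\}$; if $\tau=b$, assume $|J|\le2^\lambda$. For $c\in\mathbf R_+^J$, let $w(c)$ minimize*
$$E(w):=\sum_jw_j\big(c_j-\|\xi_j\|^2\big)+\Big\|\sum_jw_j\xi_j\Big\|^2+\frac{\tau\lambda}{\lambda+1}\sum_jw_j^{1+1/\lambda}$$
*over the probability vectors on $J$, and put $\xi(c):=\sum_jw_j(c)\xi_j$.*

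(i) *For $w=w(c)$ and $w'=w(c')$,*
$$2\|\xi(c)-\xi(c')\|^2+\frac{\tau}{4\lambda}\|w-w'\|_1^2\le-\langle c-c',w-w'\rangle. \tag{3.1}$$
*In particular, $\xi(c)$ does not depend on the choice of the minimizer.*

(ii) *Suppose that $\min_jc_j\le b$ and that*
$$\|\xi_i-\xi_j\|^2\le\tfrac14(c_i+c_j)+b,\qquad\forall i,j\in J. \tag{3.2}$$
*Then $w_j(c)>0$ implies $c_j\le6b$, and $\xi(c)$ is determined by the pairs $(c_j,\xi_j)$ with $c_j\le6b$.*

*Proof.* Adding the first order conditions at $w$ and $w'$, we get
$$\langle c-c',w-w'\rangle+2\|\xi(c)-\xi(c')\|^2+\tau\sum_j\big(w_j^{1/\lambda}-(w'_j)^{1/\lambda}\big)(w_j-w_j')\le0 .$$
This is (3.1) if $\tau=0$. Let $\tau=b$, put $m_j:=\max\{w_j,w_j'\}$, and omit the indices with $m_j=0$. By the mean value theorem and the Cauchy–Schwarz inequality, the last sum is at least
$$\frac1\lambda\sum_j m_j^{1/\lambda-1}(w_j-w'_j)^2\ \ge\ \frac{\|w-w'\|_1^2}{\lambda\sum_jm_j^{1-1/\lambda}}.$$
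Hölder's inequality gives $\sum_jm_j^{1-1/\lambda}\le|J|^{1/\lambda}\,2^{1-1/\lambda}\le4$. This proves (i).

At $w=w(c)$ we have
$$\partial_jE=c_j-\|\xi_j-\xi(c)\|^2+\|\xi(c)\|^2+\tau w_j^{1/\lambda}.$$
Let $j$ have the largest $c_j$ in the support of $w$, and let $c_i\le b$. By (3.2) and convexity, $\|\xi_j-\xi(c)\|^2\le c_j/2+b$. Optimality gives $\partial_jE\le\partial_iE$, and so $c_j/2-b\le c_i+\tau\le2b$. Thus all minimizers lie on the face of the simplex given by the indices with $c_j\le6b$. They are therefore exactly the minimizers over that face, which proves (ii). $\square$

As a first application, answers given on-line at vertices can be extended to arbitrary points of a cube. Kirszbraun's theorem alone does not give this, because the answers at later vertices are not yet known.

**Lemma 3.** *Let $y_1,\dots,y_Q\in[0,1]^\nu$, and let $x_s$ be the vertex nearest to $y_s$, with $1/2$ rounded down. Let $M>0$, and let $h_s$ be on-line vectors with $\|h_s-h_t\|\le M\|x_s-x_t\|$ for all $s,t$. Then there are on-line vectors $H_s\in\operatorname{conv}\{h_1,\dots,h_s\}$ such that $H_s=h_s$ whenever $y_s$ is a vertex, and*
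$$\|H_s-H_t\|\le192M\|y_s-y_t\|,\qquad\forall s,t.$$

*Proof.* We may take $M=1$. Put $\Delta_s:=\|y_s-x_s\|$.

Fix $j\in\mathbf Z$ and $R:=2^j$. Let $J$ be the set of vertices within distance $4R$ of some $x_t$. For $z\in J$ let $t(z)$ be the first such date, and put $\xi_z:=(h_{t(z)},z)/\sqrt{128}$. For each date $s$ with $\Delta_s\le R$, apply Lemma 2 with $\tau=0$, $b=R^2$ and $c_z=\|y_s-z\|^2$. We have $c_{x_s}\le b$, and (3.2) holds because
$$128\|\xi_z-\xi_{z'}\|^2\le(\|z-z'\|+8R)^2+\|z-z'\|^2\le6(c_z+c_{z'})+128R^2 .$$
Write $\sqrt{128}\,\xi(c)=(H_s^j,\bar z_s)$.

Every vertex $z$ with $\|y_s-z\|^2\le6R^2$ lies within $4R$ of $x_s$, so it belongs to $J$ and has $t(z)\le s$. Hence $H_s^j$ is on-line. It is a convex combination of vectors $h_t$ with $t\le s$ and $\|x_t-x_s\|\le8R$. For two dates with $\Delta_s,\Delta_t\le R$, (3.1) reads
$$\|H_s^j-H_t^j\|^2+\|\bar z_s-\bar z_t\|^2\le128\langle\bar z_s-\bar z_t,y_s-y_t\rangle .$$
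Consequently
$$\|H_s^j-h_s\|\le8\cdot2^j,\qquad\|H^j_s-H^j_t\|\le64\|y_s-y_t\|. \tag{3.3}$$

We join the scales by a partition of unity, as in Whitney's extension method. Let $\chi_j$ vanish outside $(2^{j-2},2^j)$, equal 1 at $2^{j-1}$, and be affine on $[2^{j-2},2^{j-1}]$ and on $[2^{j-1},2^j]$. It is $2^{2-j}$-Lipschitz, and $\sum_j\chi_j=1$ on $(0,\infty)$, with at most two nonzero terms at each point. Put $H_s:=\sum_j\chi_j(\Delta_s)H_s^j$ if $\Delta_s>0$, and $H_s:=h_s$ otherwise.

Let $\Delta_s\ge\Delta_t$ and $D:=\|y_s-y_t\|$, so that $\Delta_s-\Delta_t\le D$. If $\Delta_t=0$, then
$$\|H_s-H_t\|\le32\Delta_s+\|x_s-x_t\|\le34D.$$
If $\Delta_t>0$, write
$$H_s-H_t=\sum_j\chi_j(\Delta_s)(H_s^j-H_t^j)+\sum_j\big(\chi_j(\Delta_s)-\chi_j(\Delta_t)\big)(H^j_t-h_t).$$
All vectors with a nonzero coefficient are defined, since $\Delta_t\le\Delta_s$. By (3.3), the first sum has norm at most $64D$. The second has at most four nonzero terms, each of norm at most $32D$. $\square$

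## 4. The case of binary points

Let $x_1,\dots,x_Q\in\mathbf B^\nu$, and let $d_{st}:=\|x_s-x_t\|^2$ be their Hamming distances. We want on-line vectors with small norm and bounded Lipschitz constant, each of which is large at some zero coordinate of $x_s$. They will be sums of $K$ nested layers of height at most 1 and of rapidly decreasing size. A layer of size about $N$ will be almost insensitive to changes of far fewer than $N$ coordinates, and too small to matter for changes of far more. Thus the heights of the layers add up, while their Lipschitz constants do not.

Call on-line vectors $a_s\in[0,1]^\nu$ an *$N$-layer* if, for all $s,t$,
$$\|a_s\|_1\le\lambda N,\qquad\|a_s-a_t\|_\infty\le\lambda^3d_{st}/N. \tag{4.1}$$
The layer is *rich at $s$* if at least $N/2$ indices $i$ satisfy $x_{s,i}=0$ and $a_{s,i}\ge7/8$.

**Lemma 4.** *Let $N'\ge\lambda^{16}$ be an integer and $N=\lambda^{16}N'$. For every $N$-layer $(a_s)$ there is an $N'$-layer $(a'_s)$ such that:*

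(i) *if $(a_s)$ is rich at a date, so is $(a'_s)$;*

(ii) *$a'_{s,i}>0$ implies $a_{s,i}\ge1/4$;*

(iii) *$\|a'_s-a'_t\|^2\le\min\{54\,d_{st},\ \lambda^7d_{st}^2/N',\ 2\lambda N'\}$ for all $s,t$.*

*Proof.* Put $\rho:=\lambda^3N'$, $\delta:=N'/\lambda$ and $\eta:=\lambda^{-9}$. By (4.1),
$$d_{st}\le3\rho\ \Longrightarrow\ \|a_s-a_t\|_\infty\le\eta. \tag{4.2}$$
Define
$$U_r:=\{i:a_{r,i}\ge1/4\},\qquad Z_r:=\{i:x_{r,i}=0,\ a_{r,i}\ge3/4\}.$$
Note that $|U_r|\le4\lambda N$.

*Step 1: a sample of coordinates for each date.* At date $t$ we choose a set $S_t\subseteq\{1,\dots,\nu\}$ and thresholds $\theta_t\in[1/2,5/8]^\nu$ such that, for every $r\le t$:

(a) $|S_t\cap Z_r|\ge3\rho$, if $|Z_r|\ge N/4$;

(b) $|S_t\cap U_r|\le\lambda^6N'$;

(c) $|S_t\cap S_{t'}\cap U_r|\le N'/\lambda^3$, if $r\le t'<t$;

(d) at most $N'/\lambda^3$ indices $i\in S_t$ satisfy $|a_{r,i}-\theta_{t,i}|\le\eta$.

To see that this is possible, put each index in $S_t$ with probability $\lambda^{-12}$ and draw the thresholds uniformly, all independently. The mean of the count in (a) is at least $\lambda^4N'/4$, and in (b) it is at most $4\lambda^5N'$. In (c) it is at most $\lambda^{-6}N'$, because (b) holds at date $t'$. Only indices of $U_r$ can occur in (d), so the mean there is at most $4\lambda^5N'\cdot16\eta=64\lambda^{-4}N'$.

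By (1.1), each of these at most $4Q^2$ requirements fails with probability at most $2^{-\lambda^2}$. So a suitable choice exists. We fix one as a function of $x_1,\dots,x_t$.

*Step 2: a first version of the layer.* Take $\gamma_s$ and $r(s)$ from Lemma 1, for the Hamming distance and the above $\rho$. For $t\le s$ let
$$W_{s,t}:=\{i\in S_t:\ x_{s,i}=0,\ a_{s,i}\ge\theta_{t,i}\}.$$
Let $A_{s,t}$ consist of the $N'$ smallest elements of $W_{s,t}$, or of all of them if there are fewer. Define, componentwise,
$$v_s:=\max_{t\le s}\gamma_{s,t}\mathbf 1_{A_{s,t}}.$$
These vectors are on-line, and
$$\|v_s\|_1\le\lambda N',\qquad v_{s,i}>0\ \Longrightarrow\ a_{s,i}\ge1/2. \tag{4.3}$$

Suppose the given layer is rich at $s$, and put $r:=r(s)$. By (4.2), $|Z_r|\ge N/2-2\rho\ge N/4$. Take $t$ with $\gamma_{s,t}=1$; then $t\ge r$. By (a), at least $\rho\ge N'$ indices of $S_t\cap Z_r$ have $x_{s,i}=0$, and by (4.2) they belong to $W_{s,t}$. Therefore
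$$v_{s,i}=1\ \text{ and }\ x_{s,i}=0\quad\text{for at least $N'$ indices } i. \tag{4.4}$$

Next we prove that, for all dates $s,s'$ and $d:=d_{ss'}$,
$$\|v_s-v_{s'}\|^2\le\|v_s-v_{s'}\|_1\le3(d+\delta). \tag{4.5}$$
For $d>\rho$ this follows from (4.3). Let $d\le\rho$ and $r:=r(s)$. Then $a_s$ and $a_{s'}$ are both within $\eta$ of $a_r$ in the maximum norm.

Let $T$ be the set of dates $t$ with $\gamma_{s,t}\gamma_{s',t}>0$. It has at most $\lambda$ elements, none smaller than $r$. Inserting or deleting one element of $W_{s,t}$ changes $A_{s,t}$ by at most two elements. Hence
$$\|v_s-v_{s'}\|_1\le N'\sum_t|\gamma_{s,t}-\gamma_{s',t}|+2\sum_{t\in T}|W_{s,t}\triangle W_{s',t}|.$$
By Lemma 1, the first term is at most $4\lambda^2N'd/\rho\le d$.

An index $i\in W_{s,t}\triangle W_{s',t}$ lies in $S_t\cap U_r$. Either $x_{s,i}\ne x_{s',i}$, or $\theta_{t,i}$ lies between $a_{s,i}$ and $a_{s',i}$. Indices of the second kind are counted in (d). There are at most $d$ indices of the first kind. If one of them lies in $k$ of the sets $S_t$, $t\in T$, it contributes at most $k\le1+\binom k2$ to the sum. So (c) and (d) give
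$$\sum_{t\in T}|W_{s,t}\triangle W_{s',t}|\le d+\Big(\binom\lambda2+\lambda\Big)\frac{N'}{\lambda^3}\le d+\delta,$$
and (4.5) follows.

*Step 3: smoothing.* Let $C_t$ be the set of vertices $z$ for which $t$ is the first date with $\|z-x_t\|^2\le\delta$. Let $J:=\{t:C_t\ne\emptyset\}$. For a date $s$, apply Lemma 2 with
$$\xi_t:=v_t/\sqrt{54},\qquad\tau=b:=\delta/6,\qquad c_t:=\min_{z\in C_t}\|x_s-z\|^2 .$$
Some $c_t$ is zero. The triangle inequality for the Hamming distance gives $d_{st}\le c_t+\delta$. By (4.5), therefore, $\|v_t-v_{t'}\|^2\le3(c_t+c_{t'}+3\delta)$, and (3.2) holds. Let $w_s$ be the minimizer, and put
$$a'_s:=\sum_{t\in J}w_{s,t}v_t .$$

If $c_t\le6b=\delta$, then $C_t$ contains a vertex within Hamming distance $\delta$ of $x_s$. This forces $t\le s$ and $d_{st}\le2\delta$. By Lemma 2(ii), $a_s'$ is on-line and is a convex combination of vectors $v_t$ with $d_{st}\le2\delta$. Together with (4.2) and (4.3), this gives $\|a'_s\|_1\le\lambda N'$ and (ii).

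By (4.5), we also have $\|a_s'-v_s\|^2\le9\delta$. So $a'_s$ and $v_s$ differ by more than $1/8$ in at most $576\delta\le N'/2$ coordinates. Now (4.4) gives (i).

When $s$ is replaced by $s'$, each $c_t$ changes by at most $d=d_{ss'}$. Thus (3.1) gives
$$\frac{\|a'_s-a'_{s'}\|^2}{27}+\frac{\delta}{24\lambda}\|w_s-w_{s'}\|_1^2\le d\,\|w_s-w_{s'}\|_1\le2d .$$
Hence $\|a'_s-a'_{s'}\|^2\le54d$, and $\|w_s-w_{s'}\|_1\le24\lambda d/\delta\le\lambda^3d/N'$. Since $\|v_t\|_\infty\le1$ and $\|v_t\|^2\le\lambda N'$, the latter bound gives the second inequality of (4.1) for $N'$, and the second bound in (iii). The third bound in (iii) follows from $\|a'_s-a'_{s'}\|^2\le\|a'_s\|_1+\|a'_{s'}\|_1$. $\square$

**Theorem 2.** *Let $K$ be a positive integer and $\nu:=\lambda^{16K+17}$. To every sequence $y_1,\dots,y_Q\in[0,1]^\nu$ one can attach on-line vectors $H_s\in\mathbf R^\nu_+$ such that:*

(i) *$\|H_s-H_t\|\le1920\|y_s-y_t\|$ and $\|H_s\|\le2\lambda^{-8}\sqrt\nu$ for all $s,t$;*

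(ii) *if $y_s$ is a vertex with at least $\nu/7$ zero coordinates, then $y_{s,i}=0$ and $H_{s,i}\ge K/4$ for some $i$.*

*Proof.* Let $x_s$ be the vertex nearest to $y_s$, as in Lemma 3. Put $N_k:=\lambda^{16(K+1-k)}$ for $0\le k\le K$. Since $\nu=\lambda N_0$, the vectors $a^0_s:=e$ form an $N_0$-layer. It is rich at $s$ whenever $x_s$ has at least $\nu/7$ zeros. Repeated use of Lemma 4 gives $N_k$-layers $(a_s^k)$ for $k=1,\dots,K$. Put
$$h_s:=a_s^1+\dots+a^K_s .$$
From $\|a_s^k\|^2\le\lambda N_k=\lambda^{-16k}\nu$ we get $\|h_s\|\le2\lambda^{-8}\sqrt\nu$.

If $x_s$ has at least $\nu/7$ zeros, the last layer is rich at $s$. So some $i$ has $x_{s,i}=0$ and $a^K_{s,i}\ge7/8$. By Lemma 4(ii) and downward induction, $a_{s,i}^k\ge1/4$ for every $k$. Hence $h_{s,i}\ge K/4$.

If $d_{st}=0$, then $h_s=h_t$. Otherwise put $q_k:=N_k/d_{st}$. By Lemma 4(iii),
$$\frac{\|a_s^k-a_t^k\|}{\|x_s-x_t\|}\le\min\Big\{\sqrt{54},\ \sqrt{\lambda^7/q_k},\ \sqrt{2\lambda q_k}\Big\}.$$
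Consecutive $q_k$ have ratio $\lambda^{16}$, so at most one lies in $[\lambda^{-8},\lambda^8)$. The terms with $q_k\ge\lambda^8$ are dominated by a geometric series with sum less than 1, and so are those with $q_k<\lambda^{-8}$. Therefore
$$\|h_s-h_t\|\le(\sqrt{54}+2)\|x_s-x_t\|\le10\|x_s-x_t\|.$$
Lemma 3 with $M=10$ now gives the vectors $H_s$. $\square$

## 5. The lower bound for scalar and vector variational inequalities

Theorem 2 lets us push a zero coordinate strongly towards 1, provided there are many zeros. To deal with every point of $X$, we divide the coordinates into blocks and choose on-line the direction in which each block is pushed.

**Theorem 3.** *Let $c:=2^{-22}$ and $\mu\ge L>0$, and suppose that $\lambda:=\lfloor n^{cL/\mu}\rfloor\ge2000$. Then*
$$\mathcal N(n,\mu/L)\ge2^\lambda-1 .$$
*The bound remains true for deterministic methods which need only handle $L$-Lipschitz operators of class $C^\infty$, and which receive all derivatives of $G$ with each evaluation.*

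*Proof.* We may take $L=1$. Put $K:=\lceil2^{17}\mu\rceil$, $\nu:=\lambda^{16K+17}$ and $m:=\lambda^6$. Since $16K+23\le2^{22}\mu$, we have $m\nu\le n$. Select $m$ disjoint blocks of $\nu$ coordinates. For $y\in X$, let $y^j$ be its $j$-th block, and let $\bar y\in[0,1]^m$ be the vector of block means. Note that $\|\bar y-\bar y'\|_\infty\le\|y-y'\|/\sqrt\nu$.

We shall answer an arbitrary sequence $y_1,\dots,y_Q\in X$ on-line, in such a way that no $y_s$ is a $\mu/32$-solution.

*Step 1: the directions.* At date $t$ we choose $\sigma_t\in\{-1,0,1\}^m$ such that:

(a) for every $r\le t$, at least $\lambda^4/2$ indices $j$ satisfy either $\sigma_{t,j}=1$ and $\bar y_{r,j}\le1/2$, or $\sigma_{t,j}=-1$ and $\bar y_{r,j}>1/2$;

(b) the support of $\sigma_t$ has at most $12\lambda^4$ elements;

(c) for every $t'<t$, the supports of $\sigma_t$ and $\sigma_{t'}$ share at most $144\lambda^2$ elements.

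Draw the components independently, with probability $\lambda^{-2}$ for each of the values $1$ and $-1$. The three counts have means $\lambda^4$, $2\lambda^4$ and at most $24\lambda^2$. By (1.1), each of the at most $2Q$ requirements fails with probability at most $2^{-\lambda^2}$. So a suitable choice exists, and we fix one as a function of $y_1,\dots,y_t$.

Take $\gamma_s$ and $r(s)$ from Lemma 1, applied to $\bar y_1,\dots,\bar y_Q$ with the maximum norm and $\rho=1/8$. Put
$$\beta^\pm_{s,j}:=\max\{\gamma_{s,t}:\ t\le s,\ \sigma_{t,j}=\pm1\},$$
where an empty maximum is 0. By Lemma 1(iii),
$$|\beta^\pm_{s,j}-\beta^\pm_{s',j}|\le16\lambda\|y_s-y_{s'}\|/\sqrt\nu. \tag{5.1}$$

*Step 2: the answers.* Let $p:[0,1]\to[0,1]$ equal 0 on $[0,5/8]$, equal 1 on $[7/8,1]$, and be affine on $[5/8,7/8]$. It is 4-Lipschitz, and we apply it to vectors componentwise. Let $H_s^{j,+}$ and $H_s^{j,-}$ be the vectors which Theorem 2 attaches to the sequences $(p(y_s^j))_s$ and $(p(e-y^j_s))_s$. Define $g_s\in\mathbf R^n$ to be zero outside the blocks, with
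$$g_s^j:=\beta^+_{s,j}H_s^{j,+}-\beta^-_{s,j}H_s^{j,-}.$$
Our answer at date $s$ is $G(y_s):=-2^{-14}g_s$, with all derivatives equal to zero.

By (5.1) and Theorem 2(i),
$$\|g_s^j-g_{s'}^j\|\le15360\|y_s^j-y^j_{s'}\|+64\lambda^{-7}\|y_s-y_{s'}\|.$$
Since $\sqrt m=\lambda^3$, it follows that $\|g_s-g_{s'}\|\le15361\|y_s-y_{s'}\|$. So the answers have a Lipschitz constant strictly less than 1. In particular, equal points receive equal answers.

For small $\omega>0$, the map which equals $-2^{-14}g_s$ on the ball of radius $2\omega$ about $y_s$, for every $s$, is therefore well defined and 1-Lipschitz. Extend it to $\mathbf R^n$ by Kirszbraun's theorem. Then convolve it with a smooth probability density supported in the ball of radius $\omega$ about the origin. The result is a 1-Lipschitz operator $G$ of class $C^\infty$ which agrees with all our answers, derivatives included.

*Step 3: no $y_s$ is a $\mu/32$-solution.* Take $t$ with $\gamma_{s,t}=1$, and put $r:=r(s)\le t$. Since $\lambda\cdot144\lambda^2<\lambda^4/2$, some index $j$ counted in (a) lies outside the support of $\sigma_{t'}$ for every $t'\ne t$ with $\gamma_{s,t'}>0$.

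Suppose $\sigma_{t,j}=1$; the other case is symmetric under $y\mapsto e-y$. Then $g_s^j=H_s^{j,+}\ge0$, and $\bar y_{s,j}\le\bar y_{r,j}+2\rho\le3/4$.

If some coordinate $i$ of block $j$ has $5/8<y_{s,i}<7/8$, then
$$G_\mu(y_s)_i\le\mu(1-2y_{s,i})<-\mu/4,\qquad1-y_{s,i}>1/8 .$$
Otherwise $p(y_s^j)$ is a vertex. At most $6\nu/7$ coordinates of $y^j_s$ are at least $7/8$, so this vertex has at least $\nu/7$ zeros. By Theorem 2(ii), some coordinate $i$ of the block has $y_{s,i}\le5/8$ and $g_{s,i}\ge K/4$. For this coordinate,
$$G_\mu(y_s)_i\le-2^{-16}K+\mu\le-\mu,\qquad1-y_{s,i}\ge3/8 .$$
In both cases, the point $x$ obtained from $y_s$ by raising coordinate $i$ to 1 violates (2.1) with $\varepsilon=\mu/32$.

Finally, consider a method which makes at most $Q-1$ evaluations. Answer them as above, and append the returned point to the sequence, repeating it until there are $Q$ terms. On the operator $G$ of Step 2, the method makes the same evaluations and returns the same point. By Step 3, that point is not a $\mu/32$-solution. $\square$

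**Corollary 1.** *For all sufficiently large $n$:*

(i) *if $1\le\dfrac\mu L\le\dfrac c2\,\dfrac{\log n}{\log\log n}$, then $\mathcal N(n,\mu/L)\ge\frac14\,n^{\log n}$;*

(ii) *if $1\le\dfrac\mu L\le\dfrac c2\,\dfrac{\log n}{\log\log\log n}$, then $\mathcal N(n,\mu/L)\ge\frac14(\log n)^{\log\log n}$;*

(iii) *if $\dfrac\mu L\ge\log n+2$, then $\mathcal N(n,\mu/L)\le\lceil\frac12\log n\rceil$.*

*Proof.* In Theorem 3 we have $\lambda\ge\lfloor(\log n)^2\rfloor$ in case (i), and $\lambda\ge\lfloor(\log\log n)^2\rfloor$ in case (ii). Part (iii) is Theorem 1. $\square$

Thus a deterministic method with polynomially many evaluations can lower the logarithmic penalty of Theorem 1 by at most a factor $O(\log\log n)$. With polylogarithmically many evaluations the factor is at most $O(\log\log\log n)$. These statements are asymptotic, and we have not tried to optimize $c$.

We now return to the vector setting of [2]. Let $C:=\mathbf R_+^\ell\setminus\{0\}$, and let $G:X\to\mathbf R^{\ell\times n}$ have $L$-Lipschitz rows. Obtain $G_\mu$ by adding $\mu(e-2y)^T$ to each row. Call $y\in X$ an $\varepsilon$-solution of the Vector Variational Inequality if the system in the unknown $x$
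$$G_\mu(y)(y-x)-\varepsilon e\in C,\qquad x\in X, \tag{5.2}$$
is impossible.

**Corollary 2.** *For every $\ell\ge1$ and $\mu\ge L$, the least worst-case number of evaluations with which a deterministic method finds a $\mu/32$-solution in the sense of (5.2) equals $\mathcal N(n,\mu/L)$. Hence the bounds of Corollary 1 hold for any number of criteria.*

*Proof.* The mean of the rows of $G$ is $L$-Lipschitz. If $y$ satisfies (2.1) for this mean, then the components of the vector in (5.2) have a nonpositive sum, so the vector is not in $C$. Conversely, when all rows are equal, the impossibility of (5.2) is exactly (2.1). $\square$

## 6. Further developments

The factor $\log\log n$ between parts (i) and (iii) of Corollary 1 remains open. It arises because consecutive layers in Lemma 4 differ in size by a power of $\log Q$. Layers with a bounded ratio of sizes would remove it. It would also be removed, in the other direction, by a method using $2^{n^{O(L/\mu)}}$ evaluations up to a polynomial factor.

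Our operator is built in response to the evaluations, so Theorem 3 does not cover randomized methods. We do not know whether they can work with a substantially smaller penalty. The operator is also nonlinear, and the theorem says nothing about affine $G$.

Finally, Theorem 1 shows that a binary point satisfying (2.2) always exists when $\mu\ge L(\log n+2)$. Our lower bound concerns only the cost of finding solutions. It would be interesting to know whether a binary solution already exists when $\mu/L$ exceeds an absolute constant.
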